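# An elementary proof of tail robustness for the adaptive normal-hypergeometric-inverted-beta priors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the estimation of a scalar normal mean with known variance under the adaptive normal-hypergeometric-inverted-Beta (ANHIB) priors of Yu, Xu and Cao. Their tail robustness theorem states that the difference between the posterior mean and the observation vanishes as the observation grows. We prove this theorem from two elementary inequalities, without special functions, asymptotic expansions or regular variation. One application of Jensen's inequality extends it to every hyper-prior with a finite marginal density. The lower bound on the mixing density used in the proof also yields their Kullback–Leibler risk bounds and, after a misprint in the constants is corrected, their lower bounds on the prior density.

**KEYWORDS** Sparsity; global-local shrinkage; normal scale mixture; tail robustness; super-efficiency

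**2010 MATHEMATICS SUBJECT CLASSIFICATION** 62F15

## 1. Introduction

A good estimator of a sparse normal mean pulls small observations towards zero and leaves large ones nearly unchanged. These two requirements are commonly studied for a single coordinate,

$$X\mid\theta\sim N(\theta,\sigma^2). \tag{1}$$

Throughout, $\sigma$ is known, and we rescale so that $\sigma=1$. If $m$ is the marginal density of $X$, the Bayes estimator under squared error loss is $E(\theta\mid x)=x+m'(x)/m(x)$. The prior is called tail robust if the second term tends to 0 as $|x|\to\infty$.

The study of posteriors under extreme observations goes back to Dawid [1] and O'Hagan [2]; see also Pericchi and Smith [3]. For shrinkage priors, tail robustness is usually deduced from the asymptotic form of $m$. Carvalho et al. [4] treated the horseshoe prior by expanding hypergeometric functions. Polson and Scott [5] used regular variation of the mixing density, building on [6]. Recent results of Bhadra and Polson [7] and Kulkarni et al. [8] also rest on regular variation. Womack and Yang [9] mixed over a shape parameter in a case where the resulting mixing density has a closed form.

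The ANHIB priors of Yu, Xu and Cao [10] mix over two shape parameters and a global scale, so their tails are harder to determine. The only earlier proof of their tail robustness known to us is that of [10, Theorem 3.4]. It writes $m$ and $m'$ through a hypergeometric function of two variables and expands this function in Kummer functions, with two cases for the global scale. It then approximates every term and averages over the posterior of the hyper-parameters. That posterior changes with $x$, so the last step calls for uniform control of the remainders, which is not given there.

The purpose of this paper is to show that the tails need not be determined at all. For $|x|\ge1$ and some constant $c>0$,

$$|m'(x)|\le x^{-2}\qquad\text{and}\qquad m(x)\ge c\,|x|^{-3/2}. \tag{2}$$

The first inequality holds for every proper scale mixture of centred normals. The second holds because the hyper-prior gives positive probability to small shape parameters. Dividing one by the other proves the theorem, and the complete argument takes a few lines (Section A.4). Separate short arguments establish two further assertions of [10]: the extension to any hyper-prior with finite marginal density, and the rate $O(1/|x|)$ for the ANHIB priors. We also prove the other three theorems of [10], with the constants in its density bounds corrected.

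Our tools have precedents. Bounding the numerator and denominator of a posterior shrinkage coefficient separately is standard; see Datta and Ghosh [11] and Ghosh and Chakrabarti [12]. Jiang and Zhang [13] used Jensen's inequality to bound the score of a normal location mixture by its density. Our extension to general hyper-priors applies their device to the scale variable. Equivalently, it uses the known log-convexity of normal scale mixtures in $x^2$ [14]. The risk bounds follow the method of Clarke and Barron [15]. Our contribution is the reduction of the ANHIB theorem to (2), and of the hyper-prior's role in it to the single inequality (5) below.

Section 2 recalls the priors and bounds their densities. Section 3 states the properties of the Bayes estimator, and Section 4 discusses the scope of the argument. The proofs are in the Appendix. The four theorems carry the same numbers as in [10].

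## 2. The adaptive normal-hypergeometric-inverted-beta priors

### 2.1. Construction of the priors

Let $\theta\mid\lambda\sim N(0,\lambda^2)$, and let $\kappa=1/(1+\lambda^2)$ be the shrinkage coefficient. Given $a,b,\tau>0$, the hypergeometric inverted-Beta distribution of $\lambda^2$ used in [10] corresponds to the density

$$g(\kappa\mid a,b,\tau)=\frac{1}{C(a,b,\tau)}\,\frac{\kappa^{a-1}(1-\kappa)^{b-1}}{\kappa+(1-\kappa)/\tau^2},\qquad 0<\kappa<1. \tag{3}$$

The last denominator lies between $1$ and $\tau^{-2}$, so the normalizing constant $C(a,b,\tau)$ is finite and positive. The prior $\mathrm{ANHIB}(a_0,b_0,\alpha_0,\beta_0)$, with any positive $a_0,b_0,\alpha_0,\beta_0$, is obtained by taking, independently,

$$M=a+b\sim \mathrm{Gamma}(a_0,b_0),\qquad N=\frac{a}{a+b}\sim \mathrm{Beta}(\alpha_0,\beta_0),\qquad \tau\sim C^+(0,1), \tag{4}$$

where $C^+$ is the half-Cauchy distribution. No proof below uses the law of $\tau$, so all results also hold with $\tau$ fixed.

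We write $\Pi$ for the hyper-prior on $(a,b,\tau)$ and $g(\kappa)=\int g(\kappa\mid a,b,\tau)\,d\Pi$ for the marginal density of $\kappa$. The marginal prior density of $\theta$ is $p(\theta)$, and $\phi$ is the standard normal density.

### 2.2. Shrinkage profile and marginal density

Fix $A,B>0$. On the event $\{a\le A,\ b\le B\}$, the density (3) is at least $\kappa^{A-1}(1-\kappa)^{B-1}$ times the factor $\{C(a,b,\tau)(1+\tau^{-2})\}^{-1}$. This factor is positive and free of $\kappa$. Integrating over the event shows that, whenever $\Pi(a\le A,\ b\le B)>0$, there is a constant $c>0$ with

$$g(\kappa)\ge c\,\kappa^{A-1}(1-\kappa)^{B-1},\qquad 0<\kappa<1. \tag{5}$$

Under (4) the event contains $\{M\le\min(A,B)\}$, which has positive probability. Thus, for an ANHIB prior, (5) holds for all $A,B>0$. Small $A$ will give tail robustness, and small $B$ gives the peak at the origin.

**Theorem 2.1:** *Let $\theta$ have an ANHIB prior with $\sigma=1$.*

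*(1) If $\tau=1$, then for $\theta\ne0$,*

$$C_2\log\Big(1+\frac4{\theta^2}\Big)<p(\theta)<\frac{C_1}{|\theta|},$$

*where*

$$C_1=\int\frac{d\Pi}{\mathrm{Beta}(a,b)}\in(0,\infty],\qquad C_2=\frac1{2\sqrt{2\pi}}\int_{a,b\le1/2}\frac{d\Pi}{\mathrm{Beta}(a,b)}.$$

*(2) For every $\delta>0$ there is $c_\delta>0$ such that $p(\theta)\ge c_\delta|\theta|^{2\delta-1}$ for $0<|\theta|\le1$. Hence, for any $0<\delta_0<1/2$ and any finite $C_3$, we have $p(\theta)>C_3|\theta|^{2\delta_0-1}$ for all sufficiently small $\theta\neq0$.*

**Proof:** See Section A.1 in the Appendix. ■

**Remark:** The constants in [10] are printed with $\mathrm{Beta}(a,b)$ in place of its reciprocal. This must be a misprint: since $\mathrm{Beta}(a,b)\ge1/a$ for $b\le1$, the printed $C_2$ is infinite when $N$ is uniform. The same inequality shows that the corrected $C_3$ of [10] is at most a constant multiple of $E(a)<\infty$, so part (2) covers it. Our proof of part (1) is essentially that of [10] and is included for completeness.

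## 3. Theoretical properties of the Bayes estimator

### 3.1. Kullback–Leibler risk bounds

Let $f_\theta$ be the $N(\theta,1)$ density, and let $X_1,X_2,\dots$ be independent draws from $f_{\theta_0}$. Write $\hat f_j$ for the posterior predictive density given $X_1,\dots,X_j$, and $L(f,\hat f)=\int f\log(f/\hat f)$ for the Kullback–Leibler divergence. The Cesàro-average risk is

$$R_n(\theta_0)=\frac1n\sum_{j=1}^nE_{\theta_0}L(f_{\theta_0},\hat f_j).$$

We use the following form of the bound of Clarke and Barron [15], and include its short proof.

**Lemma 3.1:** *If the prior has a positive, even probability density $p$ that is nonincreasing in $|\theta|$, then*

$$nR_n(\theta_0)\le1-\log\big\{2n^{-1/2}\,p(|\theta_0|+n^{-1/2})\big\}.$$

**Proof:** See Section A.2 in the Appendix. ■

**Theorem 3.2:** *Under an ANHIB prior, for every fixed $\theta_0$,*

$$R_n(\theta_0)\le\frac{\log n}{2n}+O\Big(\frac1n\Big).$$

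**Proof:** See Section A.3 in the Appendix. ■

### 3.2. Super-efficiency at the origin

At $\theta_0=0$, the peak of the prior allows the coefficient $1/2$ to be replaced by any positive number.

**Theorem 3.3:** *Under an ANHIB prior, for every fixed $\delta_0>0$,*

$$R_n(0)\le\frac{\delta_0\log n}{n}+O\Big(\frac1n\Big).$$

**Proof:** See Section A.3 in the Appendix. ■

Womack and Yang [9, Theorem 3] obtained a bound of the same form for their heavy-tailed horseshoe prior.

### 3.3. Robustness to large signals

We now state the main theorem. All three hyper-parameters are integrated out in $m$.

**Theorem 3.4:** *Let $X\mid\theta\sim N(\theta,1)$ and $\theta\sim\mathrm{ANHIB}(a_0,b_0,\alpha_0,\beta_0)$. Then*

$$E(\theta\mid x)-x=\frac{d}{dx}\log m(x)\longrightarrow0\qquad\text{as }|x|\to\infty.$$

**Proof:** See Section A.4 in the Appendix. ■

Two further assertions accompany this theorem in [10], and neither is needed to prove it. First, a remark there allows any hyper-prior for which $m$ and $m'$ are finite. The next result covers this case, including improper hyper-priors.

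**Proposition 3.5:** *Let $X\mid\theta\sim N(\theta,1)$, and replace (4) by any nonzero $\sigma$-finite measure $\Pi$ on $(0,\infty)^3$ for which $m(0)<\infty$. Then, for $x\ne0$,*

$$|E(\theta\mid x)-x|=\Big|\frac{m'(x)}{m(x)}\Big|\le\frac2{|x|}\log\frac{m(0)}{m(x)},$$

*and the right-hand side is $O(\log|x|/|x|)$ as $|x|\to\infty$.*

**Proof:** See Section A.5 in the Appendix. ■

Point masses are allowed, so this includes the horseshoe and Strawderman–Berger priors. Second, the proof in [10] ends by asserting that the score has order $1/|x|$ under the ANHIB priors. This too can be shown without expansions.

**Proposition 3.6:** *In the setting of Theorem 3.4, $E(\theta\mid x)-x=O(1/|x|)$ as $|x|\to\infty$.*

**Proof:** See Section A.6 in the Appendix. ■

## 4. Discussion

The ANHIB prior is difficult to evaluate but easy to bound from below, and tail robustness requires only the lower bound. Since (5) discards all but one part of the mixture, no estimate has to be uniform in the hyper-parameters. The proof of Theorem 3.4 applies to any proper normal scale mixture with $x^2m(x)\to\infty$. The proof of Proposition 3.5 applies to any such mixture with $\log m(x)=o(|x|)$.

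These arguments do not identify the leading constant in the score, which regular variation provides when its hypotheses can be checked [7,8]. Like the theorems of [10], they concern one coordinate with known variance. We make no claim about unknown $\sigma$, or about the joint posterior when many coordinates share the hyper-parameters.

## Appendix. Proofs of the main theorems

The proof of Theorem 3.4 in Section A.4 uses only inequality (5) and can be read on its own.

### A.1 Proof of Theorem 2.1

With $\kappa=1/(1+u)$, the density of $u=\lambda^2$ is $h(u)=\kappa^2g(\kappa)$, and

$$p(\theta)=\int_0^\infty u^{-1/2}\phi(\theta u^{-1/2})\,h(u)\,du. \tag{A1}$$

(1) For $\tau=1$ we have $u\,h(u)=\int\kappa^a(1-\kappa)^b\,\mathrm{Beta}(a,b)^{-1}d\Pi$. The product $\kappa^a(1-\kappa)^b$ is always below 1, and it is at least $u^{1/2}/(1+u)$ when $a,b\le1/2$. Hence

$$\frac{2\sqrt{2\pi}\,C_2}{u^{1/2}(1+u)}\le h(u)<\frac{C_1}{u}.$$

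The upper bound on $p$ follows from $\int_0^\infty u^{-3/2}\phi(\theta u^{-1/2})\,du=1/|\theta|$. If $C_1=\infty$, it says only that (A1) is finite for $\theta\neq0$, which is clear. For the lower bound, the substitution $v=1/u$ gives

$$p(\theta)\ge2C_2\int_0^\infty\frac{e^{-\theta^2v/2}}{1+v}\,dv>C_2\log\Big(1+\frac4{\theta^2}\Big).$$

The last step is the inequality $\int_0^\infty e^{-zv}(1+v)^{-1}dv>\frac12\log(1+2/z)$ for $z>0$ [16, 5.1.20].

(2) By (5) with $A=1$ and $B=\delta$, we have $h(u)\ge c\,u^{\delta-1}(1+u)^{-1-\delta}$. For $0<|\theta|\le1$, restricting (A1) to $\theta^2\le u\le2\theta^2$ gives

$$p(\theta)\ge c\,3^{-1-\delta}\phi(1)\int_{\theta^2}^{2\theta^2}u^{\delta-3/2}\,du=c_\delta|\theta|^{2\delta-1}.$$

The final assertion follows on taking $\delta<\delta_0$. ■

### A.2 Proof of Lemma 3.1

Let $I=[\theta_0-n^{-1/2},\theta_0+n^{-1/2}]$ and $P=\int_Ip(\theta)\,d\theta$. By monotonicity, $P\ge2n^{-1/2}p(|\theta_0|+n^{-1/2})$. With $\hat f_0=m$, the marginal density of the first $n+1$ observations is

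$$q=\prod_{j=0}^n\hat f_j(X_{j+1})=\int\prod_{i=1}^{n+1}f_\theta(X_i)\,p(\theta)\,d\theta.$$

Restricting the integral to $I$ and applying Jensen's inequality gives

$$\log q\ge\log P+\frac1P\int_I\sum_{i=1}^{n+1}\log f_\theta(X_i)\,p(\theta)\,d\theta.$$

Divergences are nonnegative, and $L(f_{\theta_0},f_\theta)=(\theta-\theta_0)^2/2\le1/(2n)$ on $I$. Therefore

$$nR_n(\theta_0)\le\sum_{j=0}^nE_{\theta_0}L(f_{\theta_0},\hat f_j)=E_{\theta_0}\log\frac{\prod_{i=1}^{n+1}f_{\theta_0}(X_i)}{q}\le-\log P+\frac{n+1}{2n}\le1-\log P.\qquad■$$

### A.3 Proofs of Theorems 3.2 and 3.3

By (A1), the ANHIB density satisfies the hypotheses of Lemma 3.1. For Theorem 3.2, insert $p(|\theta_0|+n^{-1/2})\ge p(|\theta_0|+1)>0$ in the lemma. For Theorem 3.3, insert $p(n^{-1/2})\ge c_{\delta_0}n^{1/2-\delta_0}$, which is Theorem 2.1(2). ■

### A.4 Proof of Theorem 3.4

Given $\kappa$, we have $X\sim N(0,1/\kappa)$ and $E(\theta\mid x,\kappa)=(1-\kappa)x$. Therefore

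$$m(x)=\int_0^1\kappa^{1/2}\phi(\kappa^{1/2}x)\,g(\kappa)\,d\kappa,\qquad m'(x)=-x\int_0^1\kappa^{3/2}\phi(\kappa^{1/2}x)\,g(\kappa)\,d\kappa, \tag{A2}$$

where differentiation under the integral is justified by $0<\kappa<1$. It follows that

$$E(\theta\mid x)-x=-x\,E(\kappa\mid x)=\frac{m'(x)}{m(x)}. \tag{A3}$$

Let $|x|\ge1$. For $t\ge0$ we have $t^3\phi(t)\le3^{3/2}\phi(\sqrt3)<1$. Taking $t=\kappa^{1/2}|x|$ in (A2) gives

$$|m'(x)|\le x^{-2}\int_0^1g(\kappa)\,d\kappa=x^{-2}.$$

By (5) with $A=1/4$ and $B=1$, we have $g(\kappa)\ge c\,\kappa^{-3/4}$. Keeping only $\kappa\le x^{-2}$ in (A2) gives

$$m(x)\ge c\,\phi(1)\int_0^{x^{-2}}\kappa^{-1/4}\,d\kappa=\tfrac43\,c\,\phi(1)\,|x|^{-3/2}.$$

Hence $m'(x)/m(x)=O(|x|^{-1/2})$, which tends to 0. ■

### A.5 Proof of Proposition 3.5

The assumption $m(0)<\infty$ says that $\kappa^{1/2}g(\kappa)$ is integrable, so (A2) and (A3) remain valid. The posterior density of $\kappa$ is $\kappa^{1/2}\phi(\kappa^{1/2}x)g(\kappa)/m(x)$. By Jensen's inequality,

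$$\exp\Big\{\frac{x^2}2E(\kappa\mid x)\Big\}\le E\big(e^{\kappa x^2/2}\mid x\big)=\frac{m(0)}{m(x)}.$$

With (A3), this is the stated inequality.

Since $\Pi\neq0$, there is an integer $k\ge1$ with $\Pi(a\le k,\ b\le k)>0$. For $|x|\ge2$, inequality (5) with $A=B=k$ gives

$$m(x)\ge c\,2^{-k}\phi(1)\int_0^{x^{-2}}\kappa^{k-1/2}\,d\kappa=c'|x|^{-2k-1}. \tag{A4}$$

Thus $\log\{m(0)/m(x)\}=O(\log|x|)$. ■

### A.6 Proof of Proposition 3.6

By (A3), it suffices to bound $x^2E(\kappa\mid x)$ for $|x|\ge2$. We use Chebyshev's association inequality: if $r$ and $s$ are nonnegative functions, monotone in opposite directions, then $E\{r(Y)s(Y)\}\le Er(Y)\,Es(Y)$ whenever the two means are finite. Let $S=\{a\le3,\ \kappa\le1/2\}$.

On $S$, and given $(a,b,\tau)$, the posterior density of $\kappa$ is proportional to $\kappa^{9/2}e^{-\kappa x^2/2}r(\kappa)$, where

$$r(\kappa)=\frac{\kappa^{a-3}(1-\kappa)^b}{\kappa(1-\kappa)\{\kappa^2+\kappa(1-\kappa)/\tau^2\}}\quad\text{for }\kappa\le\tfrac12,\qquad r(\kappa)=0\quad\text{for }\kappa>\tfrac12.$$

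The function $r$ is nonincreasing, because $\kappa(1-\kappa)$ increases on $(0,1/2]$. By the association inequality, the conditional posterior mean of $\kappa$ is at most the mean of the gamma distribution with shape $11/2$ and rate $x^2/2$, namely $11/x^2$. Hence $x^2E(\kappa1_S\mid x)\le11$.

For $a>3$, the density (3) is proportional to the $\mathrm{Beta}(a-1,b)$ density times the increasing function $\kappa/\{\kappa+(1-\kappa)/\tau^2\}$. The association inequality now gives

$$E(\kappa^{-1}\mid a,b,\tau)\le\frac{a+b-2}{a-2}\le M.$$

So the prior expectation $E(\kappa^{-1}1_{S^c})$ is at most $2+E(M)<\infty$. Since $t^5\phi(t)<2$ for $t\ge0$,

$$x^2E(\kappa1_{S^c}\mid x)=\frac{E\{(\kappa^{1/2}|x|)^5\phi(\kappa^{1/2}x)\,\kappa^{-1}1_{S^c}\}}{|x|^3m(x)}\le\frac{2\{2+E(M)\}}{|x|^3m(x)}.$$

For an ANHIB prior, (A4) holds with $k=1$, so the right-hand side is bounded. Adding the contributions of $S$ and $S^c$ completes the proof. ■
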